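# Expressive Completeness of the S5 Logic of (Common or Distributed)\* Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi's logic LCDK has a modality for every way of nesting common and distributed knowledge. We prove that, on S5 models, it is exactly the bisimulation-invariant fragment of first-order logic over the nested relations. This holds over all models and over finite models, and it remains true under any set of lattice equations, such as the modular or the distributive law. We also prove that identity and the nested relations are the only bisimulation-safe equivalence relations first-order definable from the nested relations. The main tool strengthens the Pudlák–Tůma theorem: every join-preserving representation of a finite lattice by partitions of a finite set has a finite cover that preserves both joins and meets and is tree-like up to any prescribed cycle length.

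## 1 Introduction

Suppose that each agent's information is an equivalence relation on a set of worlds. Distributed knowledge then corresponds to the meet of such relations, and common knowledge to their join. Baltag and Smets [1] studied joins of meets. Shi [15] allowed arbitrary nesting, obtaining the logic LCDK, and added events in which agents read the resulting forms of knowledge. The same static modalities occur, with another interpretation, in the logic DAL [5].

It is natural to ask whether this language leaves anything out. First-order logic can say much more about the same relations, and it can define further candidates for group knowledge.

**Example 1.1.** Ann ($a$) wants to tell a friend only the part of her information that concerns Ben ($b$). Her report should identify two worlds when her cells at those worlds meet the same cells of Ben:
$$\theta(x,y):=\forall z\,\big((R_a\circ R_b)(x,z)\leftrightarrow (R_a\circ R_b)(y,z)\big).$$
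This always defines an equivalence relation. Is it a missing notion of knowledge, or does it depend on features of a model that bisimulation ignores?

We prove three theorems, all for S5 models.

1. Every bisimulation-invariant first-order property of the nested relations and the valuation is expressible in LCDK (Theorem 2.1).
2. An equivalence relation that is first-order definable from the nested relations and safe for bisimulation is identity or one of those relations (Theorem 3.1).
3. Join-preserving representations of lattices have covers that preserve joins and meets and in which all short cycles unfold into trees. The covers are finite when the data are finite (Theorem 2.2).

The first two hold both classically and over finite models, under arbitrary lattice equations. They yield a characterization of semi-public reading events and a strict alternation hierarchy for three or more agents.

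Results of the first kind go back to van Benthem [16] and, for finite models, Rosen [14]. Safety was studied in [17]. Dawar and Otto [4] treated multi-agent S5. The closest result is that of Canavoi and Otto [3], who treated common knowledge for all coalitions using Otto's acyclic groups [11, 12].

The covers of [3] do not preserve distributed knowledge. Treating each nested relation as a new agent does not repair this, because an edge of the relation $(a+b)\cdot c$ must still be spanned by a path of $a$-edges and $b$-edges. Preserving all joins and meets on a finite set already implies the Pudlák–Tůma theorem [13], that every finite lattice embeds in a finite partition lattice. We have to achieve this over a given model while also excluding short cycles.

Section 2 states the characterization and covering theorems. Section 3 deals with safety and reading events, and Section 4 with Shi's question about modular and distributive lattices. The three main proofs are in the appendices.

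## 2 Syntax, Semantics and Expressive Completeness

**Definition 2.1 (Language and models [15]).** Terms and formulas of $\mathcal L$ are given by
$$\tau::=a\mid\tau+\tau\mid\tau\cdot\tau,\qquad \varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle\tau\rangle\varphi,$$
where $a$ ranges over a finite set $\mathsf{AT}$ of agents. A *regular model* is a nonempty set with a valuation and equivalence relations $R_\tau$ such that
$$R_{\sigma\cdot\tau}=R_\sigma\cap R_\tau,\qquad R_{\sigma+\tau}=(R_\sigma\cup R_\tau)^*.$$
The modality $\langle\tau\rangle$ is the diamond of $R_\tau$.

Let $E$ be any set of equations between terms. An *$E$-model* is a regular model with $R_\sigma=R_\tau$ for every equation $\sigma=\tau$ in $E$. **Throughout, $\mathcal C$ is either the class of all $E$-models or the class of all finite $E$-models.** The choice $E=\emptyset$ gives the S5 semantics of [15]. Taking all instances of the modular or distributive law gives the models whose lattice of relations obeys that law.

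Bisimulations respect all atoms and satisfy the back-and-forth conditions for every $R_\tau$. The first-order language has equality, a binary symbol for each $R_\tau$, and a unary predicate for each atom. A formula $\varphi(x)$ is *invariant over $\mathcal C$* if it has the same truth value at bisimilar points of models in $\mathcal C$. Products and sums of terms are nonempty and may have just one member.

**Theorem 2.1.** *A first-order formula $\varphi(x)$ is invariant over $\mathcal C$ if and only if it is equivalent over $\mathcal C$ to a formula of $\mathcal L$. The modalities of that formula can be taken to be products of terms occurring in $\varphi$.*

The proof replaces models by tree-like ones in the following sense.

**Definition 2.2 (Frames and covers).** Let $(L,+,\cdot)$ be a lattice. An *$L$-frame* is a nonempty set with equivalence relations $\sim_a$, for $a\in L$, such that $a\le b$ implies ${\sim_a}\subseteq{\sim_b}$. Classes are written $[y]_a$. The frame is *additive* if ${\sim_{a+b}}=({\sim_a}\cup{\sim_b})^*$ for all $a,b$. A *cover* is a surjection $\pi:Y\to X$ of $L$-frames with $\pi([y]_a)=[\pi y]_a$ for all $y,a$.

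**Definition 2.3 (Acyclicity).** A *step* is a triple $(y,a,y')$ with $y\sim_a y'$; its label is $a$. A *walk* is a sequence of consecutive steps, and a *cycle* is a closed walk $(y_0,a_1,y_1,\dots,a_n,y_n=y_0)$. A *filling* of this cycle consists of a finite tree with edges labelled in $L$, a map $h$ from its nodes to the frame, and nodes $t_0,\dots,t_n=t_0$, such that:

- the ends of an edge labelled $a$ have $\sim_a$-related images;
- $h(t_i)=y_i$ for all $i$;
- all labels on the tree path from $t_{i-1}$ to $t_i$ are at most $a_i$.

A frame is *$N$-acyclic* if every cycle of length at most $N$ has a filling.

Filling a cycle $(y,a,y',b,y)$ shows that a 2-acyclic frame satisfies ${\sim_{a\cdot b}}={\sim_a}\cap{\sim_b}$. Thus in an additive 2-acyclic frame, $a\mapsto{\sim_a}$ is a lattice homomorphism.

**Theorem 2.2.** *For every lattice $L$ and every $N\ge2$, each additive $L$-frame $X$ has an additive $N$-acyclic cover. If $L$ and $X$ are finite, the cover can be chosen finite.*

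For example, let $X_L=\{0,1\}^L$, with $z\sim_a z'$ when $z$ and $z'$ agree at all coordinates $b\ge a$. This frame is additive, and its relations are pairwise distinct. For finite $L$, applying Theorem 2.2 to $X_L$ with $N=2$ gives the Pudlák–Tůma theorem.

Theorem 2.2 is proved in Appendix A, and Theorem 2.1 in Appendix B.

## 3 Safe Notions of Knowledge and Reading Events

A *first-order notion of knowledge* over $\mathcal C$ is a formula $\theta(x,y)$ without unary predicates that defines an equivalence relation in every model of $\mathcal C$. It is *safe* if every bisimulation between models of $\mathcal C$ also satisfies the back-and-forth conditions for $\theta$.

**Theorem 3.1.** *A first-order notion of knowledge $\theta$ is safe over $\mathcal C$ if and only if it is equivalent over $\mathcal C$ to $x=y$ or to $R_\tau(x,y)$, where $\tau$ is a product of terms occurring in $\theta$.*

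The proof is in Appendix B. The theorem settles Example 1.1 for $E=\emptyset$. Toss two coins, and let Ann see the first and Ben the second. In this model $\theta$ is universal, so it differs from identity, $R_a$, $R_b$ and $R_{a\cdot b}$. Hence it is not safe.

A *semi-public reading event* [15] replaces each $R_a$ by $R_{\beta(a)}$, for a term $\beta(a)$, and recomputes the other relations. More generally, a *first-order update* replaces each $R_a$ by a first-order notion of knowledge $\theta_a$. Call the update *safe* if every bisimulation between models of $\mathcal C$ is also a bisimulation between their updates.

**Corollary 3.2.** *Suppose that no $\theta_a$ is equivalent over $\mathcal C$ to $x=y$. Then the update is safe if and only if it coincides on $\mathcal C$ with a semi-public reading event.*

*Proof.* If the update is safe, so is each $\theta_a$, and Theorem 3.1 supplies $\beta(a)$. Conversely, after a reading event each term denotes the relation that a fixed term denoted before it. ∎

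Let $\mathsf T_0$ consist of the products of agents, and $\mathsf T_{k+1}$ of the products of sums of members of $\mathsf T_k$.

**Corollary 3.3.** *Assume there are at least three agents. For every $k$ there is $\tau\in\mathsf T_{k+1}$ such that, over finite regular models, $\langle\tau\rangle p$ is not equivalent to any first-order formula whose terms lie in $\mathsf T_k$.*

*Proof.* The free lattice on at least three generators is infinite, and homomorphisms to finite lattices separate its elements [6]. Each $\mathsf T_k$ represents finitely many elements, including the generators, so these elements do not form a sublattice. Choose $\tau\in\mathsf T_{k+1}$ representing a new element. By the Pudlák–Tůma theorem, for each $\sigma\in\mathsf T_k$ some finite regular model has $R_\tau\ne R_\sigma$.

Suppose $\varphi(x)$ defines $\langle\tau\rangle p$ with terms from $\mathsf T_k$. Replace the predicate for $p$ by equality with a fresh variable $y$, and all other unary predicates by falsity. The result defines $R_\tau$, which is safe. As $\mathsf T_k$ is closed under products, this contradicts Theorem 3.1. ∎

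## 4 Modular and Distributive Lattices

Shi [15] asks what happens when the lattice of relations is modular or distributive. Theorems 2.1 and 3.1 apply to both cases. The covering theorem also gives information about satisfiability. Let $L_E$ be the lattice presented by the generators $\mathsf{AT}$ and the equations $E$.

**Corollary 4.1.** *If $L_E$ is finite, then satisfiability in $E$-models is decidable and coincides with satisfiability in finite $E$-models. This applies to the distributive law, and to the modular law with at most three agents. For the modular law with at least four agents, satisfiability is undecidable.*

*Proof.* Given an $E$-model satisfying $\varphi$, identify worlds that agree on the subformulas of $\varphi$. Interpret each $\tau$ by the equivalence relation generated by the image of $R_\tau$. This gives an additive $L_E$-frame with at most $2^{|\varphi|}$ points. Each subformula $\langle\tau\rangle\psi$ has constant truth value along the new $\tau$-classes, so the usual filtration induction shows that $\varphi$ remains satisfied.

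Conversely, a finite additive $L_E$-frame satisfying $\varphi$ has a finite additive 2-acyclic cover. With the valuation pulled back, this is a finite $E$-model satisfying $\varphi$. It therefore suffices to search the additive frames of size at most $2^{|\varphi|}$.

Finitely generated distributive lattices and three-generated modular lattices are finite. Finally, by Whitman's embedding theorem [18], $\langle\sigma\rangle p\leftrightarrow\langle\tau\rangle p$ is valid in $E$-models exactly when $\sigma=\tau$ in $L_E$. For the free modular lattice on four generators this is undecidable [8]. ∎

## 5 Conclusion and Future Work

On S5 models, first-order logic over the nested relations yields no invariant property beyond LCDK. Apart from identity, it yields no new safe notion of knowledge either. Both statements survive restriction to finite models and the imposition of lattice equations.

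We do not treat the S4 semantics of [15], since the proofs use symmetry. Our argument also gives no bound on the modal depth in Theorem 2.1. Both questions are left open.

## Appendix A. Acyclic Covers

### A.1 Step (1): Operations on fillings

Down-sets of $L$ will always be nonempty. For a down-set $U$, let $\sim_U$ be the equivalence relation generated by the $\sim_a$ with $a\in U$. We identify $a$ with its principal down-set.

We now allow steps $(y,U,y')$ with $y\sim_U y'$. In a filling, the path of such a step must have all its labels in $U$. It is therefore mapped into $[y]_U$. A frame is *$N$-acyclic for* a family $\mathcal K$ of down-sets if all cycles of length at most $N$ with labels in $\mathcal K$ have fillings.

Fillings survive rotation of the cycle and enlargement of the relations. We also use three immediate facts.

- **(F1)** Each edge of a filling lies on the paths of an even number of steps.
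- **(F2)** To *refine* a cycle is to replace each $U$-step by a walk with the same ends whose labels are contained in $U$. A filling of a refinement fills the original cycle.
- **(F3)** If $c_1,c_2$ are fillable cycles at one point, then $c_1c_2$ is fillable. If $e=(y,a,y')$ with $a\in L$, and $c_1,c_2$ are fillable cycles at $y',y$ respectively, then $ec_1e^{-1}c_2$ is fillable.

For (F3), join the two trees at a node or by an edge.

The frame *generated* by some frames and labelled edges is the least $L$-frame containing them. In it, $y\sim_U y'$ means that $y$ and $y'$ are connected by generating pairs with labels in $U$.

**Lemma A.1.** *Let $Y$ be generated by disjoint frames, called blocks, and labelled edges, called bridges, that form a forest on the set of blocks. If every block is $N$-acyclic for $\mathcal K$, so is $Y$.*

*Proof.* A simple path of generating pairs never re-enters a block. So a cycle of length at most $N$ refines to one made of bridges and at most $N$ steps inside each block, the latter with labels in $\mathcal K$.

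We fill such cycles by induction on the number of bridge crossings. If there is none, use the hypothesis. Otherwise some rotation has the form $ec_1e^{-1}c_2$ with $e$ a bridge, and (F3) applies. ∎

### A.2 Step (2): Covers without the finiteness requirement

We attach paths as in Jónsson [10] and Shi [15], but make them long.

Consider labelled graphs that generate an $N$-acyclic frame and carry a map $\pi$ to $X$ sending $a$-edges to $\sim_a$-related pairs. Start with the set $X$, no edges, and the identity map. Use two operations.

1. Given $y$ and $x\sim_a\pi y$, add a vertex over $x$ and join it to $y$ by an $a$-edge.
2. Given distinct $y\sim_{a+b}y'$, add a new path from $y$ to $y'$ with more than $2N$ edges, labelled alternately $a$ and $b$.

In the second operation, $\pi$ extends because $X$ is additive and its relations are reflexive. The first operation preserves $N$-acyclicity by Lemma A.1.

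For the second, take a cycle of length at most $N$ in the enlarged frame. Witness each step with label $d\not\ge a+b$ by a simple path. This path cannot use two consecutive edges of the new path, so it uses at most two new edges, one at each of its ends. Hence some new edge $e$ is used by none of these witnesses.

Deleting $e$ does not change $\sim_d$ for $d\ge a+b$. So the cycle exists in the graph without $e$. That graph is the old one with pendant paths, and Lemma A.1 fills the cycle.

Unions of chains preserve $N$-acyclicity. In each of $\omega$ rounds, perform in some well-order all operations available at the start of the round. The union is a cover by operation 1 and is additive by operation 2. This proves the first assertion of Theorem 2.2.

### A.3 Step (3): Acyclic groups with two scales

Let $S$ be a finite set and $\Omega=\langle S\mid s^2=1\ (s\in S)\rangle$. The Cayley graph of $\Omega$ is a tree. For a quotient $G$ of $\Omega$ and $\alpha\subseteq S$, let $G_\alpha$ be the subgroup generated by $\alpha$. Maps between quotients are understood to respect $S$.

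The next proof uses Otto's chain construction [11, 12]. We give it in full because we need the additional size conditions (b) and (c).

**Lemma A.2.** *Fix $N\ge2$, a finite quotient $G^0$ of $\Omega$, and a family $\mathcal P$ of subsets of $S$ closed under subsets. There is a number $c$ such that, for every $m$, some finite quotient $G$ of $\Omega$ maps onto $G^0$ and satisfies:*

- *(a) if $n\le N$, $g_i\in G_{\alpha_i}$ and $g_1\cdots g_n=1$, then the $g_i$ have preimages $w_i\in\Omega_{\alpha_i}$ with $w_1\cdots w_n=1$;*
- *(b) $|G_\alpha|\le c$ for all $\alpha\in\mathcal P$;*
- *(c) $|G_{\{s,t\}}|\ge m$ whenever $s\ne t$ and $\{s,t\}\notin\mathcal P$.*

*Proof.* **Chains.** Let $n\le N$ and $g_i\in G_{\alpha_i}$ for $1\le i\le n$, and suppose that
$$g_i\notin G_{\alpha_{i-1}\cap\alpha_i}\,G_{\alpha_i\cap\alpha_{i+1}}\qquad(1<i<n).\tag{1}$$
Take disjoint copies $C_i$ of $G_{\alpha_i}$. For $h\in G_{\alpha_i\cap\alpha_{i+1}}$, identify $g_ih\in C_i$ with $h\in C_{i+1}$. By (1), only consecutive copies meet.

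Let $s\in S$ act by right multiplication on each $C_i$ with $s\in\alpha_i$, and let it fix all other points. This is consistent on the overlaps. We call the resulting $\Omega$-set a *chain* over $G$ with labels $\alpha_i$.

For a family $\mathcal D$ closed under subsets, call $G$ *$\mathcal D$-good* if the action on every chain over $G$ with labels in $\mathcal D$ factors through $G$. Chains of length one then give, for each $\alpha\in\mathcal D$, a retraction $G\to G_\alpha$ killing the other generators. Consequently
$$G_\alpha\cap G_\gamma=G_{\alpha\cap\gamma}\qquad(\alpha\in\mathcal D,\ \gamma\subseteq S).\tag{2}$$

**Enlarging $\mathcal D$.** Let $G$ be finite and $\mathcal D$-good. Let $\delta$ be minimal outside $\mathcal D$, and put $\mathcal D'=\mathcal D\cup\{\delta\}$. The equality in (2) holds for any two members of $\mathcal D'$, since they are equal or one lies in $\mathcal D$.

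Let $G'$ be the image of $\Omega$ in the product of $G$ and the symmetric groups of the finitely many chains over $G$ with labels in $\mathcal D'$. We claim that $G'_\beta\to G_\beta$ is an isomorphism for each $\beta\in\mathcal D'$.

In such a chain, call a left coset of $G_{\alpha_i\cap\beta}$ in $C_i$ a *piece*. By (2), a piece of $C_i$ or $C_{i+1}$ that meets their overlap does so in a single coset of $G_{\alpha_i\cap\alpha_{i+1}\cap\beta}$. So each piece meets at most one piece of each neighbouring copy. Every $\Omega_\beta$-orbit is therefore a sequence of pieces from consecutive copies. After translating the pieces, it is itself a chain, with labels $\alpha_i\cap\beta$.

If all these labels lie in $\mathcal D$, the action of $\Omega_\beta$ on the orbit factors through $G_\beta$ by goodness. Otherwise some $\alpha_i\cap\beta$ equals $\delta$, which forces $\beta=\delta$. That piece is then the whole orbit, and it is a copy of $G_\beta$. This proves the claim.

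It follows that $G$ and $G'$ have the same chains with labels in $\mathcal D'$. Hence $G'$ is $\mathcal D'$-good.

**The two scales.** Start with $\mathcal D=\emptyset$ and a finite quotient mapping onto both $G^0$ and $(\mathbb Z/2)^S$. Enlarge $\mathcal D$ until it equals $\mathcal P$, and let $c$ be the order of the group obtained.

For each two-element set $\{s,t\}\notin\mathcal P$, map $\Omega$ onto a finite dihedral group of order at least $m$. Send $s,t$ to generating reflections and the other generators to $1$. Replace $G$ by the image of $\Omega$ in the product of $G$ and these groups.

A set $\beta\in\mathcal P$ contains at most one of $s,t$, and $G$ already records the parity of each letter. So $G_\beta$ is unchanged, and the new group is still $\mathcal P$-good. Now enlarge $\mathcal D$ to the family of all subsets of $S$. The final group satisfies (b) and (c).

**Lifting.** We prove (a) by induction on $n$. The case $n\le1$ is trivial, and $n=2$ follows from (2). Let $n\ge3$. If (1) held, the product of any preimages $w_i\in\Omega_{\alpha_i}$ would move $1\in C_1$ to $g_n\in C_n$. This is impossible, since $C_1\cap C_n=\emptyset$ and the action factors through $G$.

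So $g_i=hk$ for some $1<i<n$, with $h\in G_{\alpha_{i-1}\cap\alpha_i}$ and $k\in G_{\alpha_i\cap\alpha_{i+1}}$. Lift the shorter product $\cdots(g_{i-1}h)(kg_{i+1})\cdots$, and let $w,w'$ be the lifts of the two displayed factors. Choose preimages $u\in\Omega_{\alpha_{i-1}\cap\alpha_i}$ of $h$ and $u'\in\Omega_{\alpha_i\cap\alpha_{i+1}}$ of $k$. Replacing $w,w'$ by $wu^{-1},\ uu',\ u'^{-1}w'$ gives the required lifts. ∎

### A.4 Step (4): Linking distant points

Let $L$ be finite with least element $0$, and fix $v\ne0$. Call a down-set $U$ *small* if $v\not\le\bigvee U$. Call it *large* if it is the principal down-set of some $b\ge v$.

**Lemma A.3.** *Let $\mathcal K$ be a family of small and large down-sets that contains $v$, and let $B$ be $3N$-acyclic for $\mathcal K$. Take pairwise disjoint two-element sets $\{p,q\}$ with $p\sim_vq$, called links, and call their points terminals. Suppose that no walk of at most $3N$ small steps joins distinct terminals. Then the frame $Y$ generated by $B$ and the links, labelled $0$, is $N$-acyclic for $\mathcal K$.*

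*Proof.* The links do not change the large relations. Each small class of $B$ contains at most one terminal. So a small step of $Y$ is a step of $B$, or refines to a step of $B$, a link and another step of $B$.

It thus suffices to fill, in $Y$, every cycle of length at most $3N$ made of links and $\mathcal K$-steps of $B$. We use induction on length. Cycles without links have fillings by hypothesis. Rotate any other cycle to start with a link $e$ from $p$ to $q$, and put $D=[p]_v$.

*Case 1: this link occurs again.* The cycle is $ew_1ew_2$ or $ew_1e^{-1}w_2$. Apply induction and (F3), to $ew_1,ew_2$ or to $w_1,w_2$ respectively.

*Case 2: the class of some large step meets $D$.* Write the cycle as $ew_1(y,b,y')w_2$, where $b\ge v$ and $[y]_b$ meets $D$. Then $D\subseteq[y]_b$, so the cycle refines to
$$e\,\big[w_1(y,b,q)\big]\,e^{-1}\,\big[(p,b,y')w_2\big].$$
Both bracketed cycles are shorter than the original. Apply induction and (F3).

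We show that one of these cases must occur. Suppose not. Regard every link as a $v$-step and fill the cycle in $B$. Let $t_0$ be the initial node, which lies over $p$. Let $Q$ be the component of $t_0$ in the subgraph formed by $t_0$ and the paths of the small steps.

Each node of $Q$ maps to a point within $3N$ small steps of $p$. So $p$ is the only terminal in the image of $Q$. Let $\partial$ be the set of tree edges with exactly one end in $Q$, that end being mapped into $D$.

The path of a small step lies inside $Q$ or is disjoint from it, so it has no edge in $\partial$. Neither does the path of a large step or of a link outside $D$, because its image avoids $D$.

The path of a link inside $D$ maps into $D$. Its edges in $\partial$ are exactly those by which it enters or leaves $Q$. Their number is odd for $e$, whose path has exactly one end in $Q$. It is even for every other link, whose path has no end in $Q$. The total is odd, contradicting (F1). ∎

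### A.5 Step (5): Building the finite cover

Starting with freely generated joins and imposing the true joins in stages is the strategy of Pudlák and Tůma [13]. The frame $B$ below is a variant of their regraph powers. Lemmas A.2 and A.3 allow us to keep acyclicity at every stage.

Let $L$ and $X$ be finite. Finite products of additive frames are additive, since one can move one coordinate at a time. Replacing $X$ by its cover $X\times X_L$, we may assume:

$(\ast)$ For every $v$, each $v$-class of $X$ contains two points that are not $\sim_b$-related for any $b\not\ge v$.

Indeed, one can change all coordinates $b\not\ge v$ of $X_L$ within a $v$-class. Also, since $X$ is additive, every cover $\pi:Y\to X$ satisfies
$$\pi([y]_U)=[\pi y]_{\bigvee U}.\tag{3}$$

For a down-set $I$, let $\mathcal K_I$ consist of the principal down-sets and the down-sets whose join lies in $I$.

**Lemma A.4.** *For every down-set $I$ and every $N\ge2$, the frame $X$ has a finite cover that is $N$-acyclic for $\mathcal K_I$ and satisfies ${\sim_U}={\sim_{\bigvee U}}$ whenever $\bigvee U\notin I$.*

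For $I=\{0\}$, taking $U$ to be the down-set generated by $a$ and $b$ gives additivity. So this lemma completes the proof of Theorem 2.2.

*Proof.* We use downward induction on $I$, for all $N$ at once.

**The case $I=L$.** Let $S$ consist of the pairs $s=(a,\{x,x'\})$ with $x\ne x'$ and $x\sim_a x'$. Give $s$ the label $a$, and let it act on $X$ by transposing $x$ and $x'$. Take $G$ satisfying Lemma A.2(a) and mapping onto this permutation group.

Generate a frame on $X\times G$ by edges from $(x,g)$ to $(xs,gs)$, labelled as $s$ is. The projection to $X$ is a cover.

A cycle at $y_0$ with labels $U_1,\dots,U_n$ gives a relation $g_1\cdots g_n=1$, where $g_i$ is a product of generators with labels in $U_i$. For $n\le N$, lift it to $w_1\cdots w_n=1$. The subtree of the Cayley tree of $\Omega$ spanned by the partial products is a filling, under the map $w\mapsto y_0w$.

**From $I$ to $I\setminus\{v\}$.** Let $v\ne0$ be maximal in $I$. Every member of $\mathcal K_{I\setminus\{v\}}$ is small or large for $v$. Let $A$ be a cover given by the induction hypothesis for $I$ and $3N$.

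Apply Lemma A.2 with $S=A$ and length bound $3N$. Take for $\mathcal P$ the subsets of classes $[p]_U$ with $U$ small. We choose $m$ below.

Let $B=A\times G$ be generated by the copies $A\times\{g\}$ of $A$ and by $0$-edges from $(p,g)$ to $(p,gp)$. For every down-set $U$,
$$[(p,g)]_U=[p]_U\times gG_{[p]_U}.\tag{4}$$
Thus $B$ covers $A$, and hence $X$; write $\pi:B\to X$ for this cover. By (4), every equality ${\sim_U}={\sim_{U'}}$ of $A$ holds in $B$.

By (4) and Lemma A.2(a), each cycle of length at most $3N$ in $B$ lifts to a cycle in the frame $A\times\Omega$ defined in the same way. That frame is a tree of copies of $A$. By Lemma A.1 and projection of fillings, $B$ is $3N$-acyclic for $\mathcal K_I$.

*Comparing sizes.* Small classes of $B$ have at most $|A|c$ points. So the number of points within $3N$ small steps of any given point is bounded by some $\Delta$ independent of $m$.

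Now let $\bigvee U=v$. By $(\ast)$ and (3), each $U$-class of $A$ contains distinct $s,t$ with $\{s,t\}\notin\mathcal P$. Let $C$ be a $U$-class of $B$ inside the $v$-class $D$. By (3), (4) and Lemma A.2(c), $C$ has at least $m$ points over each point of $\pi(D)$.

*Choosing terminals.* Fix $x_D\in\pi(D)$ for each $v$-class $D$ of $B$. Consider all triples $(U,C,j)$ with $\bigvee U=v$, with $C$ a $U$-class, and with $j\in\{1,2\}$. Let $V_{U,C,j}$ be the set of points of $C$ over $x_D$, where $D\supseteq C$.

Form a graph on the disjoint union of these sets. Join two vertices if their points are equal or within $3N$ small steps of each other. Each point belongs to at most $2^{|L|+1}$ of the sets, so all degrees are at most $d=2^{|L|+1}\Delta$.

Haxell's theorem [7] states that if the vertices of a finite graph of maximum degree at most $d$ are partitioned into sets of size at least $2d$, then some independent set contains a vertex from every part. Take $m=2d$. We obtain distinct points $z_{U,C,j}\in V_{U,C,j}$, no two of which are within $3N$ small steps.

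*Linking.* For each $U$ with $\bigvee U=v$ and each $v$-class $D$, list the $U$-classes in $D$ as $C_1,\dots,C_k$. Link $z_{U,C_i,2}$ to $z_{U,C_{i+1},1}$ for $i<k$. By Lemma A.3, the resulting frame $Y$ is $N$-acyclic for $\mathcal K_{I\setminus\{v\}}$.

Linked points have the same image in $X$, so $Y$ still covers $X$. Each $\sim_U$ of $Y$ is generated by the corresponding relation of $B$ and all the links, so the earlier equalities persist. Finally, the links leave $\sim_v$ unchanged, and when $\bigvee U=v$ they connect all $U$-classes within each $v$-class. Hence ${\sim_U}={\sim_v}$ for those $U$. ∎

## Appendix B. Expressive Completeness and Safety

As in [3], we pass to acyclic covers with many witnesses. We then take an ultraproduct, in which a short back-and-forth argument is available. The facts about ultraproducts and back-and-forth systems that we use are in [9].

### B.1 Step (1): Generic models

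Let $K$ be a finite lattice with top $\top$. A *$K$-model* is a $K$-frame in which $\sim_\top$ is universal, with a valuation for finitely many atoms. Write $y\equiv y'$ if $y,y'$ satisfy the same modal formulas with modalities in $K\setminus\{\top\}$.

A walk with labels in $K$ is *$a$-avoiding* if none of its labels is $\ge a$. A point is *$a$-far* from a set if no $a$-avoiding walk, including the empty walk, joins it to the set.

**Definition B.1.** A $K$-model is *generic* if:

- **(G1)** it is $N$-acyclic for every $N$;
- **(G2)** whenever $y\equiv y'$, $y\sim_a z$ and $F$ is finite, some $z'\sim_a y'$ satisfies $z'\equiv z$ and is $a$-far from $F$.

**Lemma B.1.** *Fix a finite set $\Theta$ of terms, finitely many atoms, and models $X_n\in\mathcal C$ for $n\ge2$. There are $Y_n\in\mathcal C$ and surjections $\pi_n:Y_n\to X_n$, whose graphs are bisimulations, such that every nonprincipal ultraproduct $Y^*$ of the $Y_n$ is a generic $K$-model. Here $K$ consists of the relations of $Y^*$ named by products of members of $\Theta$, ordered by inclusion, together with a new top.*

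*Proof.* Let $L_n$ be the lattice of the relations $R_\tau$ of $X_n$, with a new top interpreted as the universal relation. Then $X_n$ is an additive $L_n$-frame. Let $K_n\subseteq L_n$ consist of the top and the relations named by products from $\Theta$. Walks in this proof have labels in $K_n$ or $K$.

For each $a\in K_n$ we define a finite additive $L_n$-frame $Z_a$. In it, $\sim_a$ will be universal, and there will be $n$ points no two of which are joined by an $a$-avoiding walk of length at most $n$.

Put $M=\{b\in K_n:a\not\le b\}$. If $M$ is empty, take $n$ points and make all relations universal. Otherwise colour the edges of a long path by the members of $M$ in cyclic order. For $d\in L_n$, let the $d$-classes be the components left after deleting the edges of colour $\ge d$. An edge survives for $d+d'$ exactly when it survives for $d$ or for $d'$, so the frame is additive. All edges survive for $a$, whereas for $b\in M$ each $b$-class has at most $|M|$ points. A sufficiently long path therefore works.

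By Theorem 2.2, take an additive $n$-acyclic cover of $X_n\times\prod_{a\in K_n}Z_a$, finite if $X_n$ is finite. Let $Y_n$ be one of its $\top$-classes. This is again an additive $n$-acyclic cover. Let $\pi_n$ be its projection to $X_n$.

Interpret each term in $Y_n$ through its value in $L_n$, and pull back the valuation. Joins and meets are preserved, so $Y_n\in\mathcal C$, and the graph of $\pi_n$ is a bisimulation. The factors $Z_a$ ensure the following.

$(\ast\ast)$ For $a\in K_n$, each class $[y]_a$ contains $n$ points over $\pi_n y$, no two of which are joined by an $a$-avoiding walk of length at most $n$.

By Łoś's theorem, the terms identify $K_n$ with $K$ for almost all $n$.

To prove (G1), consider a filling of a cycle of length $k\ge1$ with labels in $K_n$. Keep only the subtree spanned by the marked nodes $t_i$. Relabel each edge by the meet of the labels of the steps whose paths contain it. At an unmarked node of degree two, both edges now have the same label, so the node can be suppressed. All leaves are marked, so the resulting filling has at most $2k$ nodes, and its labels lie in $K_n$. The existence of such fillings is a first-order condition, so it passes to $Y^*$.

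To prove (G2), let $\psi$ be a modal formula true at $z$. It holds somewhere in $[y']_a$. For $a\ne\top$ this follows from $y\equiv y'$, and for $a=\top$ the point $z$ is a witness. By $(\ast\ast)$ and Łoś's theorem, for every $k$ this class has $|F|+1$ points satisfying $\psi$ at pairwise $a$-avoiding distance greater than $2k$. One of them is at distance greater than $k$ from $F$. The requirements on $z'$ thus form a finitely satisfiable type. It is realized because $Y^*$ is $\aleph_1$-saturated. ∎

### B.2 Step (2): Free trees

Work in a generic $K$-model. The following finite sets play a role similar to that of nice sets in the model theory of free pseudospaces [2].

**Definition B.2.** A single point is a *free tree*. Suppose $F$ is a free tree, $f\in F$, and $z\sim_a f$ is $a$-far from $F$. Then joining $z$ to $f$ by an edge labelled $a$ gives a free tree.

**Lemma B.2.** *Let $U$ be a down-set of $K$. Two points of a free tree are $\sim_U$-related if and only if all labels on the tree path between them lie in $U$.*

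*Proof.* Sufficiency is clear. For necessity, use induction on the construction. Let $z$ be the last point, joined to $f$ with label $a$, and suppose $z\sim_U f'$ for an earlier point $f'$. A walk witnessing this has some label $\ge a$, so $a\in U$. Thus $f\sim_U f'$, and the induction hypothesis applies. ∎

**Lemma B.3.** *Every free tree $F$ extends, by the operation of Definition B.2, to a free tree containing any given point $z$.*

*Proof.* We prove this for all $F$ and $z$ such that $z\sim_a z_0$ for some $z_0\in F$, by induction on $a$. The case $a=\top$ is the lemma.

If $z$ is $a$-far from $F$, add it. Otherwise take an $a$-avoiding walk from $z$ to some $f\in F$. The set $U=\{b:a\not\le b\}\cup\{a\}$ is a down-set, and $f\sim_U z_0$. By Lemma B.2, the path in $F$ from $f$ to $z_0$ has its labels in $U$. Let $f'$ be its first point in $[z]_a$.

Fill the cycle consisting of the step $(f',a,z)$, the walk from $z$ to $f$, and the path in $F$ from $f$ to $f'$. By (F1), each edge on the path of the first step also lies on the path of another step.

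That other step cannot have label $a$. If it did, it would be an edge of $F$ between $f$ and $f'$ with both ends in $[z]_a$, contrary to the choice of $f'$. So its label is some $b\not\ge a$, and the shared edge has label at most $a\cdot b<a$.

We obtain a walk from $f'$ to $z$ with all labels strictly below $a$. Apply the induction hypothesis to its steps in turn. ∎

**Lemma B.4.** *Let $j:F\to F'$ be a label-preserving isomorphism of free trees with $j(f)\equiv f$ for all $f\in F$. Then $j$ preserves all first-order formulas in the language of the $K$-model.*

*Proof.* By Lemma B.2, such maps are partial isomorphisms. Given a point $z$, extend $F$ to contain it by Lemma B.3, and copy each added point on the other side by (G2). The same works in the reverse direction. These maps therefore form a back-and-forth system. ∎

### B.3 Proving Theorem 2.1

Formulas of $\mathcal L$ are invariant by the usual induction. Conversely, let $\varphi(x)$ be invariant over $\mathcal C$, and let $\Theta$ be its set of terms. Fix a nonempty finite set of atoms that includes those of $\varphi$. Consider modal formulas in these atoms whose modalities are products from $\Theta$. Up to equivalence, there are finitely many of each modal depth.

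Suppose that $\varphi$ is equivalent to none of them. Then for each $n$ there are two pointed models in $\mathcal C$ that agree on these formulas up to depth $n$, with $\varphi$ true in the first and false in the second. Let $X_n\in\mathcal C$ be their disjoint union.

Apply Lemma B.1, and lift the two distinguished points to $y_n,y'_n\in Y_n$. The lifts agree up to depth $n$. By invariance, $\varphi$ holds at $y_n$ and fails at $y'_n$.

The corresponding points $y,y'$ of $Y^*$ satisfy $y\equiv y'$ but disagree on $\varphi$. This contradicts Lemma B.4 for the free trees $\{y\}$ and $\{y'\}$. ∎

### B.4 Proving Theorem 3.1

Identity and the relations $R_\tau$ are safe. Conversely, let $\theta$ be safe, and let $\Theta$ be the set of products of distinct terms occurring in it. Safety means in particular that a map between models of $\mathcal C$ whose graph is a bisimulation sends $\theta$-classes onto $\theta$-classes.

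Suppose that $\theta$ is equivalent neither to identity nor to any $R_\sigma$ with $\sigma\in\Theta$. Let $X\in\mathcal C$ be a disjoint union of finitely many models, at least two, that include a counterexample for each of these candidates. Make all atoms false. Applying safety to the inclusions shows that in $X$ the relation $\theta$ is not identity, not universal, and not any $R_\sigma$ with $\sigma\in\Theta$.

Apply Lemma B.1 to the constant sequence $X$ and the set of all sums of distinct members of $\Theta$. We obtain a generic $K'$-model $Y^*$, in which $\theta$ defines an equivalence relation. Let $K\subseteq K'$ consist of $\top$ and the relations named by $\Theta$.

The set $K$ is closed under meets, and $Y^*$ is also generic as a $K$-model. Indeed, (G1) follows by relabelling fillings as in Lemma B.1. Condition (G2) is inherited because all points are modally equivalent and there are fewer walks. We work in this $K$-model unless $K'$ is mentioned.

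It suffices to show that in $Y^*$ the relation $\theta$ is identity or some $\sim_c$ with $c\in K$. The same equality then holds in some $Y_n$, and by safety in $X$, which is a contradiction.

Put $J=\{a\in K:{\sim_a}\subseteq\theta\}$.

**Claim 1.** *If $y\sim_a z$, the point $z$ is $a$-far from $y$, and $\theta(y,z)$ holds, then $a\in J$.*

By Lemma B.4, $\theta$ holds of every pair that is $\sim_a$-related and $a$-far. By (G2), any two $\sim_a$-related points form such pairs with a common third point. The claim follows.

**Claim 2.** *If $\theta(y,z)$ holds, then a walk with labels in $J$ joins $y$ to $z$.*

Extend $\{y\}$ to a free tree containing $z$. The path $y=z_0,\dots,z_k=z$ in this tree is itself a free tree, since its points were added in this order. Suppose $k>0$, and let $a$ be the last label.

By (G2), choose $z'\sim_a z_{k-1}$ that is $a$-far from the whole path. Replacing $z$ by $z'$ gives an isomorphic free tree, so $\theta(y,z')$ holds by Lemma B.4. Hence $\theta(z,z')$ holds, and Claim 1 gives $a\in J$. Then $\theta(y,z_{k-1})$ holds, and induction on $k$ proves the claim.

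If $J$ is empty, Claim 2 shows that $\theta$ is identity. If $\top\in J$, then $\theta={\sim_\top}$. Otherwise let $s\in K'$ be named by the sum of terms naming the members of $J$. In almost every $Y_n$, the equivalence relation $\theta$ contains the relations named by these terms, and hence their join. Thus ${\sim_s}\subseteq\theta$ in $Y^*$.

Let $c$ be the least element of $K$ above $s$. By (G2) for $K'$, choose $y\sim_s z$ with $z$ being $s$-far from $y$. For $b\in K$ we have $c\le b$ exactly when $s\le b$. So $z$ is $c$-far from $y$ in the $K$-model, and Claim 1 gives $c\in J$.

Every member of $J$ is below $s$, and hence below $c$. Claim 2 now gives $\theta={\sim_c}$. ∎
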